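\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Mirror Descent with Vanishing Step-sizes Can Converge to Strict Saddle Points: The Case of Degenerate Mirror Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Panageas, Piliouras and Wang states that mirror descent with vanishing step-sizes of order $\Omega(1/k)$ almost always avoids strict saddle points with invertible Hessian. Its mirror maps are $C^2$ and strictly convex, a class that includes the $\ell_p$ potentials with $p>2$. Its proof, however, inverts the Hessian of the mirror map at the saddle. We show that the statement is false without this extra hypothesis, and we determine how far the hypothesis can be relaxed.

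Let $H$ and $P$ be the Hessians of the objective and of the mirror map at a strict saddle, with $H$ invertible, and restrict attention to updates that are nonsingular almost everywhere. For any vanishing, non-summable step-sizes, avoidance holds for all problems with these two Hessians if and only if $H$ is negative definite on $\ker P$. Small constant step-sizes need no such condition. The failure also occurs for standard mirror maps. For each $p>2$ and each schedule $\alpha_k=c(k+1)^{-\gamma}$, $0<\gamma\le1$, we construct an objective on $\R^6$ whose strict saddle attracts an open set under the $\ell_p$ potential. For $\gamma=1$ the objective is a quadratic with invertible Hessian. For an asymmetrically weighted $\ell_p$ potential on $\R^4$, a saddle at the origin attracts an open set for an open set of Hessians and for every vanishing schedule with $\alpha_{k+1}/\alpha_k\to1$.
\end{abstract}

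\section{Introduction}

A first-order method cannot tell a saddle point from a local minimum by looking at the gradient. Nevertheless, with a random initial point and a small constant step-size, the standard methods almost never converge to a \emph{strict} saddle, that is, a critical point with a direction of negative curvature \cite{LSJR,LPP}.

Panageas, Piliouras and Wang \cite{PPW} extended this theory to step-sizes that tend to zero, for saddles with invertible Hessian. For gradient descent and the proximal point method, Mu\c{s}at and Boumal \cite{MB} have since covered non-isolated saddles, and Qiu et al.\ \cite{QMMZ} have developed a Lyapunov--Perron framework for stochastic recursions. These results suggest that a saddle avoided by small constant step-sizes is also avoided by vanishing ones. We test this principle on mirror descent,
\begin{equation}\label{eq:MD}
\nabla\Phi(x_{k+1})=\nabla\Phi(x_k)-\alpha_k\nabla f(x_k).
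\end{equation}

Theorem 5.3 of \cite{PPW} asserts avoidance for \eqref{eq:MD} when the mirror map $\Phi$ is $C^2$ and strictly convex. Its proof uses $\nabla^2\Phi(x^*)^{-1}$, which need not exist. For example, the potential $\frac1p\norm{x}_p^p$ with $p>2$, which is used to control the implicit bias of training \cite{ALH,SATA}, has a singular Hessian at every point with a zero coordinate. The constant step-size results for Bregman methods in \cite{LPP,LZTW,LZL} exclude such maps by assuming strong convexity. One might expect this restriction to be technical. We show that for small constant step-sizes it is, and for vanishing step-sizes it is not.

\begin{theorem}[Informal]\label{thm:informal}
In parts 1 and 2, $x^*$ is a strict saddle, $H=\nabla^2f(x^*)$ is invertible, $P=\nabla^2\Phi(x^*)$, and the updates are nonsingular almost everywhere.
\begin{enumerate}
\item With a small constant step-size, mirror descent almost never converges to $x^*$, whatever $P$ is.
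\item With any given vanishing, non-summable step-sizes, the same is true for all problems with Hessians $(H,P)$ if and only if $H$ is negative definite on $\ker P$.
\item For each $p>2$, mirror descent with $\Phi=\frac1p\norm{\cdot}_p^p$ and $\alpha_k=\frac1{k+1}$ converges from an open set to the saddle of some nondegenerate quadratic on $\R^6$.
\end{enumerate}
\end{theorem}

The condition in part 2 is equivalent to convexity of $L\Phi-f$ near $x^*$ for some $L$. This is a local form of the relative smoothness condition of \cite{BBT,LFN}, which was introduced to obtain descent inequalities. Part 3 with $p=4$ is a polynomial counterexample to \cite[Theorem 5.3]{PPW} as stated. It does not rely on large early steps that collapse an open set: under each of its updates, preimages of null sets are null.

Several ingredients have precedents. Mu\c{s}at and Boumal \cite[Remark 2.7]{MB} observe that a product of unstable linear maps can vanish. Li \cite{Li} shows that stochastic subgradient methods on nonsmooth functions can be attracted to nonminimizing points, by rescaling with the step-size and keeping the iterates near a periodic orbit. Section~\ref{sec:apps} uses a rescaling of the same kind, with a smooth objective and no noise. Stabilization by oscillation goes back at least to the inverted pendulum \cite{Kap}, and the edge of stability of mirror descent is studied in \cite{WG}.

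\paragraph*{Organization of the paper.}
Section~\ref{sec:prelim} contains definitions and Section~\ref{sec:intuition} explains the mechanism. Section~\ref{sec:main} gives the exact criterion. Section~\ref{sec:apps} treats $\ell_p$ potentials. The two longer constructions are in the appendix.

\paragraph*{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $x^{(i)}$ for the coordinates of $x$, $e_i$ for the standard basis vectors, and $t_\pm=\max(\pm t,0)$. Lebesgue measure is $\vol$, and a null set is a set of measure zero.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\mathbf D\subset\R^d$ is open and convex, $f:\mathbf D\to\R$ is $C^2$, and step-sizes are positive. In all our counterexamples $\mathbf D=\R^d$. We use the mirror maps of \cite[Definition 5.2]{PPW}, without an affine constraint.

\begin{definition}[Mirror map]
A mirror map is a strictly convex $C^2$ function $\Phi:\mathbf D\to\R$ whose gradient maps $\mathbf D$ onto $\R^d$ and diverges at $\partial\mathbf D$.
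\end{definition}

By invariance of domain, $\nabla\Phi$ has a continuous inverse $h$. Hence \eqref{eq:MD} reads
\[
x_{k+1}=g_k(x_k),\qquad g_k=h\circ F_{\alpha_k},\qquad F_\alpha=\nabla\Phi-\alpha\nabla f .
\]

\begin{definition}[Strict saddle and stable set]
A critical point $x^*$ of $f$ is a strict saddle if $\nabla^2f(x^*)$ has a negative eigenvalue. The stable set $W^s(\mathcal A)$ of a set $\mathcal A$ consists of all $x_0$ for which $x_k$ converges to a point of $\mathcal A$.
\end{definition}

\begin{definition}[Nonsingular step-size]
A step-size $\alpha$ is nonsingular for $(f,\Phi)$ if $\det(\nabla^2\Phi(x)-\alpha\nabla^2f(x))\ne0$ for almost every $x$.
\end{definition}

This is the usual way to exclude collapse in finitely many steps; compare \cite[Section 2.2]{MB}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $\alpha_k$ is nonsingular and $Z$ is null, then $g_k^{-1}(Z)$ is null.
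\item Suppose that $\mathbf D=\R^d$, that $\nabla f$ is Lipschitz, and that $\Phi(x)/\norm x^2\to\infty$ as $\norm x\to\infty$. Then every $F_\alpha$ is onto. Consequently, for every $K$ and every nonempty open set $O$, the set $\{x_0:x_K\in O\}$ is nonempty and open.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, $g_k^{-1}(Z)=F_{\alpha_k}^{-1}(\nabla\Phi(Z))$. The set $\nabla\Phi(Z)$ is null because $\nabla\Phi$ is $C^1$, and $F_{\alpha_k}$ is a local diffeomorphism outside a null set. For part 2, the function $\Phi-\alpha f-\langle y,\cdot\rangle$ is coercive, and its minimizers solve $F_\alpha(x)=y$. So each $g_k$ is continuous and onto.
\end{proof}

At a strict saddle $x^*$ we always write $H=\nabla^2f(x^*)$ and $P=\nabla^2\Phi(x^*)\succeq0$. The central condition is
\begin{equation}\label{eq:N}
v^THv<0\quad\text{for all } v\in\ker P\setminus\{0\}. \tag{N}
\end{equation}
It holds trivially if $P\succ0$.

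\begin{lemma}\label{lem:rel}
If \eqref{eq:N} holds, there are $L,\delta>0$ with $L\nabla^2\Phi-\nabla^2f\succeq\delta I$ near $x^*$. Conversely, if $H$ is invertible and $L\Phi-f$ is convex near $x^*$ for some $L$, then \eqref{eq:N} holds.
\end{lemma}

\begin{proof}
The first claim is Finsler's lemma together with continuity. Indeed, suppose that $LP-H$ is positive definite for no $L>0$. Then there are unit vectors $v_L$ with $0\le Lv_L^TPv_L\le v_L^THv_L$, and a limit point of them as $L\to\infty$ violates \eqref{eq:N}. Conversely, let $LP-H\succeq0$, $Pv=0$ and $v^THv\ge0$. Then $v^T(LP-H)v=0$, so $(LP-H)v=0$. Thus $Hv=0$ and $v=0$.
\end{proof}

\section{Intuition and Overview}\label{sec:intuition}

Let $f(x)=\frac12x^THx$ with $H$ invertible and indefinite, and put $q(y)=y^TH^{-1}y$. In continuous time, degeneracy of $\Phi$ at the saddle is harmless. Two solutions of the mirror flow $\dot y=-Hx$, $y=\nabla\Phi(x)$, satisfy
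\[
\tfrac{d}{dt}\,q(y-y')=-2\langle y-y',x-x'\rangle\le0 .
\]
If both converge to the saddle, then $q(y(0)-y'(0))\ge0$. So the closure of the set of such initial values meets every line in a negative direction of $q$ at most once, and it is null. The corresponding set of points $x(0)$ is null as soon as $\nabla^2\Phi$ is invertible almost everywhere.

In discrete time, a small perturbation of $y_k=\nabla\Phi(x_k)$ is multiplied by
\[
I-HD_k,\qquad D_k=\alpha_k\nabla^2\Phi(x_k)^{-1}.
\]
Consider a trajectory that tends to the saddle. If $P\succ0$ and $\alpha_k\to0$, then $D_k\to0$ and the iteration behaves like the flow. If $P$ is singular and $\alpha_k$ is constant, then $D_k$ blows up and volume expands. If $P$ is singular and $\alpha_k\to0$, the two effects can balance, and $D_k$ can stay of order one. Every factor $I-HD_k$ still has an eigenvalue larger than one, but their product can contract. For instance, the matrix $A=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ has eigenvalues $3$ and $-1$, and
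\begin{equation}\label{eq:nil}
\bigl(I-A\diag(4,0)\bigr)\bigl(I-A\diag(2,0)\bigr)\bigl(I-\tfrac13A\bigr)
=\begin{pmatrix}2&-2\\2&-2\end{pmatrix}
\end{equation}
is nilpotent. The task is to make a single mirror map produce such products along its own trajectories.

\begin{remark}[Symmetry must be broken]\label{rem:sym}
For the $\ell_p$ potential, rescaling by the step-size leads to the map $T(y)=y-H\nabla\Psi(y)$, where $\Psi$ is the convex conjugate of $\Phi$. It is natural to look for an attracting cycle of $T$. However, $y'=-T(y)$ satisfies $\nabla\Psi(y)=H^{-1}(y'+y)$, so convexity gives
\[
\Psi(y')-\Psi(y)\ge\langle\nabla\Psi(y),y'-y\rangle=q(y')-q(y),
\]
with equality only if $y'=y$. Since $\Psi-q$ is even, it cannot decrease under $T$, and every cycle has the form $\{y,-y\}$. If $T$ is differentiable on such a cycle, its Jacobian is the same at both points and has an eigenvalue larger than one. So this first attempt fails.
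\end{remark}

\subsection{Technical Overview}

When \eqref{eq:N} fails, we first build a mirror map with one trajectory that approaches the saddle geometrically. We then show that two consecutive factors $I-HD_k$ can annihilate any prescribed vector, using Hessians arbitrarily close to $P$. Thus $2d$ factors can multiply to zero. Inserting these Hessians along the trajectory creates a sequence of open sets, each mapped strictly inside the next. This property survives approximation by an analytic function, which makes every step-size nonsingular.

For the $\ell_p$ potential only the objective is free. We break the symmetry of Remark~\ref{rem:sym} with one extra coordinate, which decays at the same rate as the oscillations and acts as a constant force after rescaling. Three coordinates then generate all signals of period four. They drive two further coordinates around a cycle whose linearization is close to \eqref{eq:nil}. This one-way coupling is not a gradient field, but it is a limit of diagonally rescaled gradient fields, and that is enough.

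\section{An Exact Criterion for Saddle Avoidance}\label{sec:main}

Our main construction works for every vanishing schedule and for every pair of Hessians, with $H$ invertible, that violates \eqref{eq:N}. It is proved in Appendix~\ref{app:trap}.

\begin{theorem}[Attracting saddles]\label{thm:trap}
Let $H$ be an invertible symmetric $d\times d$ matrix with a negative eigenvalue, let $P\succeq0$, and suppose that \eqref{eq:N} fails. Let $\alpha_k\to0$ and $f(x)=\frac12x^THx$. There is a mirror map $\Phi$ on $\R^d$, depending on $H$, $P$ and $(\alpha_k)$, with the following properties.
\begin{enumerate}
\item $\nabla^2\Phi(0)=P$. On $\R^d\setminus\{0\}$, $\Phi$ is real analytic and has positive definite Hessian.
\item Every step-size is nonsingular for $(f,\Phi)$.
\item For all $x_0$ in a nonempty open set, $\norm{x_k}=\Theta(2^{-k})$ and $f(x_k)$ is strictly decreasing.
\end{enumerate}
\end{theorem}

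The next theorem shows that both the failure of \eqref{eq:N} and the vanishing of the step-sizes are needed. Its first part allows singular $H$ and non-isolated saddles.

\begin{theorem}[Avoidance]\label{thm:avoid}
Let $\Phi$ be a mirror map and let $f$ be $C^2$.
\begin{enumerate}
\item Let $\mathcal A$ be the set of strict saddles that satisfy \eqref{eq:N}. If the step-sizes are nonsingular, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then $W^s(\mathcal A)$ is null.
\item Let $x^*$ be a strict saddle at which $t\mapsto\det(P-tH)$ is not identically zero, as is the case when $H$ is invertible. There is $\bar\alpha>0$ such that $W^s(x^*)$ is null for every nonsingular constant step-size $\alpha<\bar\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a closed ball $B\subset\mathbf D$ centered at a saddle $x^*$, let $S_k$ be the compact set of points of $B$ whose trajectory, started at time $k$, never leaves $B$. It suffices to find, for each saddle under consideration, a ball for which $S_k$ is null for all large $k$. Indeed, as in \cite{LPP,PPW}, countably many of the interiors of these balls cover the saddles. A trajectory that converges to one of the saddles has $x_k\in S_k$, for one of those balls and all large $k$. Lemma~\ref{lem:basic} then places $x_0$ in a countable union of null sets.

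\emph{Case 1: $P\succ0$.} We use the classical cone argument in dual coordinates. The iteration \eqref{eq:MD} is equivariant under linear changes of variables, so we may assume $P=I$. The variable $y=\nabla\Phi(x)$ obeys $y_{k+1}=y_k-\alpha_kX(y_k)$, where $X=\nabla f\circ h$. Near $\nabla\Phi(x^*)$ the maps $h$ and $X$ are $C^1$, and $DX=H$ at that point.

Let $-\lambda$ be the negative eigenvalue of $H$ closest to zero. Choose $B$ so that $\nabla\Phi(B)$ lies in a ball on which $h$ is $C^1$ and $\norm{DX-H}\le\lambda/4$. Let $v_k$ be the difference, in dual coordinates, of two trajectories that stay in $B$. Write $v_k^u$ for its projection onto the span $E^u$ of the eigenvectors of $H$ with negative eigenvalue, and put $v_k^s=v_k-v_k^u$. If $\alpha_k\norm H\le1$ and $\norm{v_k^s}\le\norm{v_k^u}$, then $v_{k+1}$ differs from $(I-\alpha_kH)v_k$ by at most $\frac12\alpha_k\lambda\norm{v_k^u}$. Hence
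\[
\norm{v_{k+1}^s}\le\bigl(1+\tfrac12\alpha_k\lambda\bigr)\norm{v_k^u}\le\norm{v_{k+1}^u}.
\]
Since $\sum\alpha_k=\infty$, a nonzero difference in $E^u$ would grow without bound. So for large $k$ the compact set $\nabla\Phi(S_k)$ meets each translate of $E^u$ at most once. It is null by Fubini's theorem, and so is its image $S_k$ under $h$. This argument covers both parts.

\emph{Case 2: $P$ is singular.} We claim that $B$ can be chosen so that, for all large $k$,
\begin{equation}\label{eq:expand}
F_{\alpha_k}\text{ is injective},\qquad \det DF_{\alpha_k}\ne0,\qquad
|\det DF_{\alpha_k}|\ge(1+\alpha_k)\det\nabla^2\Phi\qquad\text{on }B.
\end{equation}
In part 2, $\det(P-\alpha H)\neq0$ for all small $\alpha>0$, while $\det P=0$. So \eqref{eq:expand} holds on a small ball, which may depend on $\alpha$.

In part 1, take $L,\delta$ from Lemma~\ref{lem:rel} and put $M=dL+2$. Choose $B$ so that the inequality of that lemma holds on $B$ and $\lambda_{\min}(\nabla^2\Phi)\le\delta/M$ there. For $\alpha<1/L$ we have on $B$
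\[
DF_\alpha\succeq(1-\alpha L)\nabla^2\Phi+\alpha\delta I\succ0 .
\]
Thus $F_\alpha$ is injective on $B$, and
\[
\det DF_\alpha\ge(1-\alpha L)^d(1+\alpha M)\det\nabla^2\Phi=\bigl(1+2\alpha+O(\alpha^2)\bigr)\det\nabla^2\Phi .
\]
This proves the claim.

Put $\nu_k=\vol\nabla\Phi(S_k)$. Since $F_{\alpha_k}(S_k)\subset\nabla\Phi(S_{k+1})$, Theorem~\ref{thm:area} and \eqref{eq:expand} give
\[
\nu_{k+1}\ge\int_{S_k}|\det DF_{\alpha_k}|\ge(1+\alpha_k)\nu_k .
\]
The sequence $\nu_k$ is bounded and $\sum\alpha_k=\infty$, so $\nu_k=0$ for all large $k$. The integral therefore vanishes. Its integrand is positive, so $S_k$ is null.
\end{proof}

The two theorems together give the criterion.

\begin{corollary}\label{cor:iff}
Let $H$ be symmetric and invertible with a negative eigenvalue, let $P\succeq0$, and let $\alpha_k\to0$ with $\sum_k\alpha_k=\infty$. The following are equivalent.
\begin{enumerate}
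\item $H$ is negative definite on $\ker P$.
\item $W^s(x^*)$ is null for every $C^2$ objective $f$, mirror map $\Phi$ and critical point $x^*$ such that $\nabla^2f(x^*)=H$, $\nabla^2\Phi(x^*)=P$ and all $\alpha_k$ are nonsingular.
\end{enumerate}
\end{corollary}

In particular, the saddle in Theorem~\ref{thm:trap} is avoided by the mirror flow and by every sufficiently small constant step-size. Such examples exist already for $d=2$ with a one-dimensional $\ker P$.

\section{Applications}\label{sec:apps}

The mirror map in Theorem~\ref{thm:trap} is built for the schedule. We now turn to mirror maps that are not. Fix $p>2$ and put $r=\frac1{p-1}\in(0,1)$. A \emph{weighted $\ell_p$ potential} is a mirror map of the form
\begin{equation}\label{eq:weighted}
\Phi(x)=\frac1p\sum_i\Bigl(w_i^+\,(x^{(i)})_+^p+w_i^-\,(x^{(i)})_-^p\Bigr),\qquad w_i^\pm>0 .
\end{equation}
The inverse of its gradient acts coordinatewise by $t\mapsto c_i^+t_+^r-c_i^-t_-^r$, where $c_i^\pm=(w_i^\pm)^{-r}$. We call such a map $\psi$ a \emph{power map}. The \emph{standard} power map $\sign(t)|t|^r$ corresponds to $\frac1p\norm{x}_p^p$.

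A \emph{trapping set} of a continuous map $T$ is a nonempty bounded open set $U$ with $0\notin\overline U$ and $T(\overline U)\subset U$. It remains a trapping set for every continuous map that is uniformly close enough to $T$ on $\overline U$. The following is proved in Appendix~\ref{app:cycles}.

\begin{proposition}\label{prop:cycles}
Let $p>2$. In each part below, $G$ is symmetric and invertible and has exactly one negative eigenvalue.
\begin{enumerate}
\item For the standard power map $\psi$ on $\R^5$, there are $G$ and $b\ne0$ such that $u\mapsto u-G\psi(u)+b$ has a trapping set.
\item There are a power map $\psi$ on $\R^4$ and a matrix $G$ such that $u\mapsto u-G\psi(u)$ has a trapping set.
\end{enumerate}
\end{proposition}

\subsection{The \texorpdfstring{$\ell_p$}{lp} Potential}

For $\Phi=\frac1p\norm{\cdot}_p^p$, condition \eqref{eq:N} says that the principal submatrix of $H$ indexed by the zero coordinates of $x^*$ is negative definite. At other saddles avoidance can fail, however close $p$ is to $2$.

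\begin{theorem}\label{thm:lp}
Let $p>2$, let $\Phi=\frac1p\norm{\cdot}_p^p$ on $\R^6$, and let $\alpha_k=c(k+1)^{-\gamma}$ with $c>0$ and $0<\gamma\le1$. There is a $C^2$ function $f$ with Lipschitz gradient, depending on $p,c,\gamma$, whose only critical point is a strict saddle $x^*$, and for which the following hold.
\begin{enumerate}
\item From a nonempty open set of initial points, the distance from the $k$th iterate to $x^*$ is $\Theta(\alpha_k^{1/(p-2)})$.
\item Every step-size is nonsingular, and $W^s(x^*)$ is null for every sufficiently small constant step-size.
\end{enumerate}
If $\gamma=1$, then $f$ is a quadratic with invertible Hessian. If $\gamma<1$, its Hessian at $x^*$ has a one-dimensional kernel.
\end{theorem}

\begin{proof}
Take $G$, $b$ and a trapping set $U$ of $T(u)=u-G\psi(u)+b$ from Proposition~\ref{prop:cycles}(1). Put $v=G^{-1}b$ and
\[
\beta=\frac{\gamma}{p-2},\qquad \sigma_k=\alpha_k^{1/(p-2)}=\sigma_0(k+1)^{-\beta},\qquad
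\mu=\frac{1-\gamma}{\beta},\qquad \lambda=\frac{\beta}{rc\sigma_0^\mu}.
\]
These constants are chosen so that $r\lambda\alpha_k\sigma_k^\mu=\beta/(k+1)$. Define $\rho$ by $\rho(0)=\rho'(0)=0$ and $\rho''(\tau)=\lambda(1+\mu)\min(|\tau|,1)^\mu$, with $\rho''\equiv\lambda$ if $\mu=0$. For $(x,z)\in\R^5\times\R$ let
\[
f(x,z)=\tfrac12(x-\tau v)^TG(x-\tau v)+\rho(\tau),\qquad \tau=z-1 .
\]
This function is $C^2$ with bounded Hessian. Its only critical point is $x^*=(0,1)$, where the Hessian is congruent to $\diag(G,\rho''(0))$. This gives the stated properties of $f$ and $x^*$.

\emph{Part 1.} We have $\nabla_xf=Gx-\tau b$ and $\partial_zf=-v^T\nabla_xf+\rho'(\tau)$. So the variables $y_k=\psi^{-1}(x_k)$ and $\zeta_k=\psi^{-1}(z_k)-1+v^Ty_k$ satisfy exactly
\[
y_{k+1}=y_k-\alpha_k(Gx_k-\tau_kb),\qquad \zeta_{k+1}=\zeta_k-\alpha_k\rho'(\tau_k).
\]
Set $u_k=y_k/\sigma_k^{p-1}$ and $s_k=r\zeta_k/\sigma_k$, so that $x_k=\sigma_k\psi(u_k)$. For each $k$, the map $(x_k,z_k)\mapsto(u_k,s_k)$ is a homeomorphism of $\R^6$.

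The following estimates hold for large $k$, uniformly over $u_k\in\overline U$ and $|s_k-1|\le\frac12$. Put $\kappa=\min(\beta,\gamma)$. Since $\psi'(1)=r$,
\[
\frac{\tau_k}{\sigma_k}=\frac{\psi\bigl(1+\sigma_ks_k/r-\sigma_k^{p-1}v^Tu_k\bigr)-1}{\sigma_k}=s_k+O(k^{-\kappa}).
\]
In particular $0<\tau_k<1$, and so $\rho'(\tau_k)=\lambda\tau_k^{1+\mu}$. Therefore
\begin{align}
u_{k+1}&=\Bigl(\frac{\sigma_k}{\sigma_{k+1}}\Bigr)^{p-1}\Bigl(u_k-G\psi(u_k)+\frac{\tau_k}{\sigma_k}b\Bigr)
=T(u_k)+(s_k-1)b+O(k^{-\kappa}),\label{eq:u}\\
s_{k+1}&=\frac{\sigma_k}{\sigma_{k+1}}\Bigl(s_k-\frac{\beta}{k+1}\Bigl(\frac{\tau_k}{\sigma_k}\Bigr)^{1+\mu}\Bigr)
=s_k+\frac{\beta}{k+1}\bigl(s_k-s_k^{1+\mu}\bigr)+O(k^{-1-\kappa}).\notag
\end{align}
On $[\frac12,\frac32]$ the function $s-s^{1+\mu}$ is $1-s$ times a bounded nonnegative factor. Hence, for large $k$,
\begin{equation}\label{eq:s}
|s_{k+1}-1|\le|s_k-1|+Ck^{-1-\kappa}.
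\end{equation}

Choose $\eta\in(0,\frac14)$ such that $U$ contains every point within distance $3\eta\norm b$ of $T(\overline U)$. Then choose $K$ such that the estimates hold for $k\ge K$, the error term in \eqref{eq:u} is at most $\eta\norm b$ for $k\ge K$, and $\sum_{k\ge K}Ck^{-1-\kappa}<\eta$. Suppose that $u_K\in U$ and $|s_K-1|<\eta$. By induction, \eqref{eq:u} and \eqref{eq:s} give $u_k\in U$ and $|s_k-1|<2\eta$ for all $k\ge K$. The distance to $x^*$ is then $\Theta(\sigma_k)$. The conditions at time $K$ define a nonempty open set, so Lemma~\ref{lem:basic}(2) finishes part 1.

\emph{Part 2.} With $t_i=(p-1)|x^{(i)}|^{p-2}$,
\[
\nabla^2\Phi-\alpha\nabla^2f=\begin{pmatrix}\diag(t_1,\dots,t_5)-\alpha G&\alpha b\\ \alpha b^T&a(z)\end{pmatrix},
\]
where $a(z)$ does not depend on $x$. For fixed $z$, the determinant is a polynomial in $t_1,\dots,t_5$. When all $t_i$ equal a large number $t$, the Schur complement of the upper block is $a(z)-\alpha^2\norm b^2/t+O(t^{-2})\ne0$. So the polynomial is not identically zero, and the determinant is nonzero for almost every $x$. By Fubini's theorem $\alpha$ is nonsingular. Finally, $\det(P-\alpha H)=-(p-1)\alpha^5\det G+O(\alpha^6)$, so Theorem~\ref{thm:avoid}(2) applies.
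\end{proof}

\subsection{Weighted \texorpdfstring{$\ell_p$}{lp} Potentials}

The objective in Theorem~\ref{thm:lp} is tuned to the schedule. If the mirror map itself is asymmetric, no such tuning is needed.

\begin{theorem}\label{thm:robust}
For every $p>2$ there are a weighted $\ell_p$ potential $\Phi$ on $\R^4$ and a nonempty open set $\mathcal H$ of symmetric matrices, each invertible with exactly one negative eigenvalue, such that the following holds. Let $f$ be any $C^2$ function with Lipschitz gradient, $\nabla f(0)=0$ and $\nabla^2f(0)\in\mathcal H$. Let $\alpha_k\to0$ with $\alpha_{k+1}/\alpha_k\to1$. Then $\norm{x_k}=\Theta(\alpha_k^{1/(p-2)})$ for all $x_0$ in a nonempty open set.
\end{theorem}

\begin{proof}
Take $\psi$, $G$ and a trapping set $U$ from Proposition~\ref{prop:cycles}(2), and let $\Phi$ be the potential \eqref{eq:weighted} with $\nabla\Phi=\psi^{-1}$. Let $\mathcal H$ be a neighborhood of $G$ so small that every $H\in\mathcal H$ has the inertia of $G$, and that $U$ is a trapping set of $u\mapsto u-H\psi(u)$. Put $\sigma_k=\alpha_k^{1/(p-2)}$ and write $x_k=\sigma_k\psi(u_k)$. Then \eqref{eq:MD} becomes
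\[
u_{k+1}=\Bigl(\frac{\sigma_k}{\sigma_{k+1}}\Bigr)^{p-1}\Bigl(u_k-\frac{\nabla f(\sigma_k\psi(u_k))}{\sigma_k}\Bigr).
\]
As functions of $u_k$, the right-hand sides converge uniformly on $\overline U$ to $u\mapsto u-\nabla^2f(0)\psi(u)$. So they map $\overline U$ into $U$ from some time $K$ on. Apply Lemma~\ref{lem:basic}(2) to the open set $O=\sigma_K\psi(U)$.
\end{proof}

\begin{remark}
Avoidance means non-convergence, which is weaker than escape. If $f$ is quadratic in Theorem~\ref{thm:robust} and the step-size is a constant $\alpha$, the same proof gives an open set of trajectories that stay at distance $\Theta(\alpha^{1/(p-2)})$ from the saddle.
\end{remark}

\section{Conclusion}

For mirror descent, saddle avoidance does not pass automatically from constant to vanishing step-sizes. At a saddle with invertible Hessian, and for nonsingular, non-summable step-sizes, local relative smoothness is the weakest condition on the two Hessians that makes it pass. Adding $\epsilon\norm x^2$ to a mirror map, for any $\epsilon>0$, enforces this condition at every saddle. Our examples for the unweighted $\ell_p$ potential have an invertible Hessian only for the schedules $c/(k+1)$. We do not know whether that potential avoids all saddles with invertible Hessian when $\alpha_k=(k+1)^{-\gamma}$ and $\gamma<1$.

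\appendix

\section{Statements of Theorems Used}

\begin{theorem}[Area formula; see {\cite[Section 3.3]{EG}}]\label{thm:area}
Let $F$ be a $C^1$ map from an open subset of $\R^d$ to $\R^d$, and let $S$ be a measurable subset of its domain. Then $\vol F(S)\le\int_S|\det DF|$, with equality if $F$ is injective on $S$.
\end{theorem}

\begin{theorem}[Whitney approximation \cite{Whi}]\label{thm:whitney}
Let $\Omega\subset\R^d$ be open, let $u\in C^2(\Omega)$, and let $\eta:\Omega\to(0,\infty)$ be continuous. There is a real analytic function $\tilde u$ on $\Omega$ such that $u-\tilde u$ and its partial derivatives of order at most two are bounded in absolute value by $\eta(x)$ at every $x\in\Omega$.
\end{theorem}

\section{Proof of Theorem \ref{thm:trap}}\label{app:trap}

In this section $H$, $P$, $f$ and $(\alpha_k)$ are as in Theorem~\ref{thm:trap}. The hypotheses force $d\ge2$. Call a $C^2$ function $\Phi$ on $\R^d$ \emph{admissible} if $\nabla^2\Phi(0)=P$, $\nabla^2\Phi(x)\succ0$ for $x\ne0$, and $\Phi(x)/\norm x^2\to\infty$ as $\norm x\to\infty$. An admissible function is strictly convex and has a surjective gradient, so it is a mirror map.

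\begin{lemma}[One trajectory]\label{lem:orbit}
There are an admissible $\Phi_0$ and a trajectory $(z_k)$ of \eqref{eq:MD} for $(f,\Phi_0)$ such that $z_k\neq0$, $\norm{z_k}=\Theta(2^{-k})$, and $f(z_k)$ is strictly decreasing.
\end{lemma}

\begin{proof}
The statement is invariant under linear changes of variables, which act on $H$ and $P$ by simultaneous congruence. Since \eqref{eq:N} fails, one of two cases occurs.

\emph{Case A: some $n\in\ker P$ has $n^THn=1$.} Complete $n$ to a basis with vectors from $\{v:n^THv=0\}$. In this basis $He_1=e_1$ and $Pe_1=0$.

\emph{Case B: $H$ is negative semidefinite on $\ker P$, and $n^THn=0$ for some nonzero $n\in\ker P$.} By the Cauchy--Schwarz inequality for semidefinite forms, $Hn$ is orthogonal to $\ker P$. So $Hn=Pm$ for some $m$. As $Hn\ne0$, we have $m^THn=m^TPm>0$. Scale $n$ and $m$ together so that this number is $1$. Then replace $m$ by $m-\frac12(m^THm)n$, which preserves these relations and gives $m^THm=0$. Complete $n,m$ to a basis with vectors $v$ satisfying $n^THv=m^THv=0$. Such vectors also satisfy $m^TPv=0$. In this basis
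\[
He_1=e_2,\qquad He_2=e_1,\qquad Pe_1=0,\qquad Pe_2=e_2 .
\]

Put $a_k=2^{-k}$ and $b_k=\sum_{j\ge k}\alpha_ja_j=o(a_k)$, and define
\[
\begin{array}{llll}
\text{Case A:}& z_k=a_ke_1,& \xi_k=b_k,& \pi=I;\\[2pt]
\text{Case B:}& z_k=a_ke_1+b_ke_2,\quad& \xi_k=\sum_{j\ge k}\alpha_jb_j,\quad& \pi=I-e_2e_2^T.
\end{array}
\]
Then $f(z_k)$ equals $a_k^2/2$ or $a_kb_k$, and so it is strictly decreasing. In both cases
\begin{equation}\label{eq:ref}
Pz_{k+1}+\xi_{k+1}e_1=Pz_k+\xi_ke_1-\alpha_kHz_k .
\end{equation}

The slopes $m_k=(\xi_k-\xi_{k+1})/(a_k-a_{k+1})$ equal $2\alpha_k$ or $2\alpha_kb_k/a_k$. They are positive and tend to zero. Take a positive continuous function on $(0,\infty)$ that is smaller than $m_k$ on each interval $[a_{k+1},a_k]$. On each of these intervals add a tent function that raises its mean to $m_k$. The result $\omega$ is at most $3m_k$ there, so it extends continuously by $\omega(0)=0$. Let $\varphi''=\omega$ and $\varphi(0)=\varphi'(0)=0$. Then $\varphi'(a_k)=\xi_k$.

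Choose $R$ with $\norm{z_k}^2<Ra_k$ for all $k$, and put
\[
\Phi_0(x)=\tfrac12x^TPx+\varphi(\norm{\pi x})+\bigl(\norm x^2-Rx^{(1)}\bigr)_+^3 .
\]
All three terms are convex and $C^2$, and the last two have zero Hessian at the origin. For the middle term, note that on the range of $\pi$ the eigenvalues of its Hessian are among $\omega(t)$ and $\varphi'(t)/t$, where $t=\norm{\pi x}$. These are positive for $t>0$ and tend to zero with $t$.

If $\pi x\ne0$, the Hessian of the sum of the first two terms is positive definite. If $\pi x=0$ and $x\ne0$, then $x^{(1)}=0$ and the Hessian of the third term is positive definite. The third term also grows like $\norm x^6$. So $\Phi_0$ is admissible. Finally, $\nabla\Phi_0(z_k)=Pz_k+\xi_ke_1$, and \eqref{eq:ref} says that $(z_k)$ is a trajectory.
\end{proof}

The next lemma is the key step. Its rank-one corrections resemble quasi-Newton secant updates.

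\begin{lemma}[Two steps annihilate any vector]\label{lem:kill}
For every $\epsilon>0$ there is $\bar\alpha(\epsilon)>0$ with the following property. For all $\alpha,\alpha'\in(0,\bar\alpha(\epsilon))$ and all $w\ne0$, there are positive definite matrices $Q,Q'$ within distance $\epsilon$ of $P$ such that
\[
\bigl(I-\alpha'H(Q')^{-1}\bigr)\bigl(I-\alpha HQ^{-1}\bigr)w=0 .
\]
\end{lemma}

\begin{proof}
For $u\ne0$, let $\Pi_u$ be the orthogonal projection onto $u^\perp$, and put $P_u=\Pi_u(P+\frac\epsilon4I)\Pi_u$. This matrix is positive semidefinite with kernel $\R u$, and it depends continuously on $u$. Take a nonzero $n\in\ker P$ with $n^THn\ge0$. Then $\norm{P_n-P}\le\epsilon/4$, and $u=n+sHn$ satisfies $u^THu>0$ for small $s>0$. So there is a closed ball $\mathcal B$ of positive radius on which
\[
\norm{P_u-P}<\epsilon/2\qquad\text{and}\qquad u^THu>0 .
\]
Choose $\bar\alpha(\epsilon)$ such that $\bar\alpha(\epsilon)\norm{Hu}^2/(u^THu)<\epsilon/2$ on $\mathcal B$.

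Given $w$, pick $u$ in the interior of $\mathcal B$ with $u^Tw\ne0$. Replacing $w$ by $-w$ if necessary, assume $u^Tw>0$. For $\delta>0$ put
\[
Q=P_u+\delta\,\frac{ww^T}{u^Tw},\qquad u'=u-\frac\delta\alpha H^{-1}w,\qquad
Q'=P_{u'}+\alpha'\,\frac{(Hu')(Hu')^T}{(u')^THu'} .
\]
For small $\delta$ we have $u'\in\mathcal B$, and both matrices are positive definite and within distance $\epsilon$ of $P$. Since $Qu=\delta w$,
\[
(I-\alpha HQ^{-1})w=w-\frac\alpha\delta Hu=-\frac\alpha\delta Hu' .
\]
Since $Q'u'=\alpha'Hu'$, the matrix $I-\alpha'H(Q')^{-1}$ annihilates $Hu'$.
\end{proof}

We insert these Hessians by a local modification, in the spirit of Franks' lemma \cite{Fra}.

\begin{lemma}[Prescribing a Hessian]\label{lem:plant}
Let $\Phi_0$ be $C^2$, let $V$ be an open ball centered at $z$, let $Q$ be symmetric, and let $\eta>0$. There is a $C^2$ function that agrees with $\Phi_0$ outside a closed ball $V'\subset V$ centered at $z$, and has the following properties.
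\begin{enumerate}
\item Near $z$ it is a quadratic with Hessian $Q$, and its gradient at $z$ is $\nabla\Phi_0(z)$.
\item On $V'$ its Hessian is within $\eta$ of the segment joining $\nabla^2\Phi_0(z)$ and $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=\norm{x-z}$ and
\[
E(x)=\Phi_0(z)+\nabla\Phi_0(z)^T(x-z)+\tfrac12(x-z)^TQ(x-z)-\Phi_0(x).
\]
Then $E=O(t^2)$ and $\nabla E=O(t)$. Choose $V'$, of radius $t_0$, on which $\nabla^2\Phi_0$ is within $\eta/2$ of $\nabla^2\Phi_0(z)$. Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $0<\delta<1$ put $\chi(x)=\chi_0(\delta\log(t/t_0))$, with $\chi(z)=1$. Then $\nabla\chi=O(\delta/t)$ and $\nabla^2\chi=O(\delta/t^2)$. Hence, uniformly on $V'$,
\[
\nabla^2(\Phi_0+\chi E)=(1-\chi)\nabla^2\Phi_0+\chi Q+O(\delta).
\]
For small $\delta$, the function $\Phi_0+\chi E$ has the required properties.
\end{proof}

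\begin{proof}[Proof of Theorem \ref{thm:trap}]
Take $\Phi_0$ and $(z_k)$ from Lemma~\ref{lem:orbit}. Choose open balls $V_k$ centered at $z_k$, of radius at most $\norm{z_k}/2$, such that $\inf_{V_k}f>\sup_{V_{k+1}}f$ for all $k$. They are pairwise disjoint. Any sequence with $x_k\in V_k$ for all $k$ behaves as in part 3 of the theorem.

\emph{Step 1: products that vanish.} For $j=1,2,\dots$ choose disjoint windows of $2d$ consecutive times, such that $\alpha_k<\bar\alpha(1/j)$ throughout the $j$th window. Split that window into $d$ consecutive pairs. On each pair in turn, choose $Q_k,Q_{k+1}$ by Lemma~\ref{lem:kill} with $\epsilon=1/j$. As $w$, use a nonzero vector in the range of the product of the earlier factors $I-\alpha_iHQ_i^{-1}$ of the window. (The empty product is $I$. If the product is already zero, use any $w\neq0$.) Each pair lowers the rank of a nonzero product, so the product over the whole window is zero. Outside the windows put $Q_k=\nabla^2\Phi_0(z_k)$. Then $Q_k\succ0$ and $Q_k\to P$.

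\emph{Step 2: inserting the Hessians.} Apply Lemma~\ref{lem:plant} in each $V_k$ with $Q=Q_k$. Take $\eta$ smaller than $1/(k+1)$ and smaller than the least eigenvalues of $Q_k$ and $\nabla^2\Phi_0(z_k)$. The modifications have disjoint compact supports in shrinking balls. Their Hessians tend to zero uniformly, because $Q_k\to P$ and $\nabla^2\Phi_0$ is continuous at the origin. So their sum converges in the $C^2$ norm, and the resulting function $\Phi_1$ is admissible.

Let $g_k$ be the updates for $(f,\Phi_1)$. On some open ball $O_k\subset V_k$ around $z_k$,
\[
g_k(x)=z_{k+1}+Q_{k+1}^{-1}\bigl(I-\alpha_kHQ_k^{-1}\bigr)Q_k(x-z_k).
\]
By Step 1, a trajectory that lies in these balls throughout a window coincides with $(z_k)$ afterwards.

\emph{Step 3: strict inclusions.} Let $N_k$ be the set of points whose trajectory, started at time $k$, lies in $O_l$ at every time $l\ge k$. By Step 2, finitely many of these conditions imply all the others, so $N_k$ is open. Also $z_k\in N_k$ and $g_k(N_k)\subset N_{k+1}$. We can therefore choose, by induction on $k$, open sets $U_k\ni z_k$ with compact closure in $N_k$ such that $g_k(\overline{U}_k)\subset U_{k+1}$. In other words, $\Phi=\Phi_1$ satisfies
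\begin{equation}\label{eq:tube}
(\nabla\Phi-\alpha_k\nabla f)(\overline{U}_k)\subset\nabla\Phi(U_{k+1}).
\end{equation}

For each $k$, this inclusion persists for all $\Phi$ that are close enough to $\Phi_1$ in $C^1$ on $\overline U_k\cup\overline U_{k+1}$. To see this, let $y$ belong to the compact set $(\nabla\Phi_1-\alpha_k\nabla f)(\overline U_k)$. The unique minimizer of $\Phi_1-\langle y,\cdot\rangle$ lies in $U_{k+1}$. So the minimum of this function over $\partial U_{k+1}$ exceeds its minimum over $\overline U_{k+1}$, and by compactness the gap is bounded below uniformly in $y$. A gap remains after small changes of $\Phi_1$ and $y$. The perturbed function then has a critical point in $U_{k+1}$, which gives \eqref{eq:tube}.

\emph{Step 4: analytic approximation.} Apply Theorem~\ref{thm:whitney} to $\Phi_1$ on $\Omega=\R^d\setminus\{0\}$. Choose the tolerance $\eta(x)\le\min(1,\norm x^3)$ so small that the Hessian of the approximation $\Phi$ is positive definite on $\Omega$ and \eqref{eq:tube} holds for every $k$. This is possible because the compact sets $\overline U_k$ form a locally finite family in $\Omega$. Set $\Phi(0)=\Phi_1(0)$. The bound on $\eta$ shows that $\Phi-\Phi_1$ is bounded and $C^2$ on $\R^d$, with zero gradient and Hessian at the origin. So $\Phi$ is admissible, and part 1 holds.

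By \eqref{eq:tube}, every trajectory for $(f,\Phi)$ with $x_0\in U_0$ satisfies $x_k\in U_k\subset V_k$ for all $k$. This is part 3.

For part 2, fix $\alpha>0$. By Lemma~\ref{lem:basic}(2) the map $F_\alpha$ is onto, so by Theorem~\ref{thm:area} the function $\det DF_\alpha$ is not identically zero on $\Omega$. It is analytic there, and $\Omega$ is connected because $d\ge2$. Hence its zero set is null.
\end{proof}

\section{Proof of Proposition \ref{prop:cycles}}\label{app:cycles}

Call a periodic orbit \emph{stable} if no coordinate vanishes on it and the product of the Jacobians over a period has spectral radius less than one. We first show that it is enough to find such an orbit for a triangular system.

\begin{lemma}[Symmetrization]\label{lem:sym}
Let $\psi$ be a power map. Let $M$ be block lower triangular, with symmetric invertible diagonal blocks that have exactly one negative eigenvalue in total. Suppose that $y\mapsto y-M\psi(y)+b$ has a stable periodic orbit. Then $u\mapsto u-G\psi(u)+\Lambda b$ has a trapping set, for some positive diagonal matrix $\Lambda$ and some symmetric invertible $G$ with exactly one negative eigenvalue.
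\end{lemma}

\begin{proof}
The given map is $C^1$ near the orbit $(y_k)$. Let $J_k$ be its Jacobian at $y_k$. For $\vartheta<1$ close to $1$, the norms
\[
|v|_k=\sum_{j\ge0}\vartheta^{-j}\norm{J_{k+j-1}\cdots J_kv}
\]
are finite and periodic in $k$, and $|J_kv|_{k+1}\le\vartheta|v|_k$. So for small $\delta$ the union $U$ of the balls $\{y:|y-y_k|_k<\delta\}$ is a trapping set.

Let $W$ be the diagonal matrix equal to $\epsilon^iI$ on the $i$th block. Let $G_\epsilon$ be the symmetric matrix with blocks $\epsilon^iM_{ij}$ for $i\ge j$. The blocks of $W^{-1}G_\epsilon$ are $M_{ij}$ for $i\ge j$ and $\epsilon^{j-i}M_{ji}^T$ for $i<j$. Thus $W^{-1}G_\epsilon\to M$ as $\epsilon\to0$, and for small $\epsilon>0$ the set $U$ is a trapping set of $y\mapsto y-W^{-1}G_\epsilon\psi(y)+b$. The matrix $W^{-1}G_\epsilon$ is similar to $W^{-1/2}G_\epsilon W^{-1/2}$. By continuity of eigenvalues and Sylvester's law of inertia, $G_\epsilon$ is invertible with exactly one negative eigenvalue when $\epsilon$ is small.

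Put $\Lambda=W^{1/(1+r)}$ and $u=\Lambda y$. Since $\psi(\Lambda^{-1}u)=\Lambda^{-r}\psi(u)$ and $\Lambda W^{-1}=\Lambda^{-r}$, the map becomes $u\mapsto u-G\psi(u)+\Lambda b$ with $G=\Lambda^{-r}G_\epsilon\Lambda^{-r}$.
\end{proof}

Let $A$ be as in \eqref{eq:nil}, and put
\[
D_0=\tfrac13I,\qquad D_1=\diag(2,\delta),\qquad D_2=\diag(4,\delta),\qquad D_3=\delta I .
\]
By \eqref{eq:nil} and continuity, we can fix $\delta>0$ such that
\begin{equation}\label{eq:contract}
(I-AD_{N-1})\cdots(I-AD_0)\ \text{ has spectral radius less than one for } N=3\text{ and }N=4 .
\end{equation}
We also use the odd function $\Gamma(t)=t-\sign(t)|t|^r$. On $(0,\infty)$ its derivative $\Gamma'(t)=1-rt^{r-1}$ is increasing and concave, tends to $1$ at infinity, and vanishes at $t_*=r^{1/(1-r)}\in(0,1)$.

\begin{lemma}[A signal of period four]\label{lem:clock}
There are constants $c_0,c_1$ and a $4$-periodic sequence of nonzero numbers $\theta_k$ such that $\theta_0\ne\theta_2$,
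\[
\theta_{k+1}=\Gamma(\theta_k)+c_0+c_1(-1)^k,\qquad\text{and}\qquad 0\le\prod_{k=0}^3\Gamma'(\theta_k)<1 .
\]
\end{lemma}

\begin{proof}
Put $m=1/\Gamma'(t_*+2)>1$, $t=(m+1)^{-1/(1-r)}$ and $\Delta=2mt<2$. Then $\Gamma(t)=-mt$, and $\Gamma'(\pm t)=1-r(m+1)$ lies in $(-m,1)$.

The mean of $\Gamma'$ over $[a,a+\Delta]$ is less than $1/m$ for $a=t_*$, and it tends to $1$ as $a\to\infty$. Choose $a>t_*$ at which it equals $1/m$. Then $\Gamma(a+\Delta)-\Gamma(a)=2t$. Let
\[
(\theta_0,\theta_1,\theta_2,\theta_3)=(a,\,-t,\,a+\Delta,\,t).
\]
The difference $\theta_{k+1}-\Gamma(\theta_k)$ equals $-t-\Gamma(a)$ for $k=0,2$, and it equals $a+mt$ for $k=1,3$. So it has the form $c_0+c_1(-1)^k$. Since $\Gamma'$ is positive and concave on $[a,a+\Delta]$,
\[
\sqrt{\Gamma'(a)\Gamma'(a+\Delta)}\le\tfrac12\bigl(\Gamma'(a)+\Gamma'(a+\Delta)\bigr)\le\frac1m .
\]
The product of the four derivatives is therefore nonnegative and at most $\Gamma'(t)^2/m^2<1$.
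\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cycles}(1)]
Let $\psi$ be the standard power map, and consider
\begin{align*}
y^{(1)}&\mapsto y^{(1)}-2\psi(y^{(1)}),\\
y^{(2)}&\mapsto y^{(2)}-\psi(y^{(2)})+c_0+c_1\psi(y^{(1)}),\\
y^{(3)}&\mapsto y^{(3)}-\psi(y^{(3)})+c_0-c_1\psi(y^{(1)}).
\end{align*}
This system has the orbit $y_k=((-1)^k,\theta_k,\theta_{k+1})$. The orbit is stable, by Lemma~\ref{lem:clock} and because $|1-2r|<1$.

The sequences $1$, $(-1)^k$, $\psi(\theta_k)$ and $\psi(\theta_{k+1})$ span all $4$-periodic sequences. Indeed, the first two span the kernel of the map $s\mapsto(s_0-s_2,s_1-s_3)$. The last two are sent to vectors $(e,e')$ and $(e',-e)$ with $e\ne0$, which are independent.

Since $\psi'$ maps $(0,\infty)$ onto itself, there is a $4$-periodic sequence $v_k\in(0,\infty)^2$ at which the Jacobian of $\psi$ is $D_k$, for $k=0,\dots,3$. By the spanning property, there are $C\in\R^{2\times3}$ and $b'\in\R^2$ with
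\[
v_{k+1}=v_k-A\psi(v_k)+C\psi(y_k)+b'\qquad\text{for all }k .
\]
Append the two coordinates $v\mapsto v-A\psi(v)+C\psi(y)+b'$ to the system. The result has the form in Lemma~\ref{lem:sym}, with diagonal blocks $2$, $I_2$ and $A$. Its Jacobians are block triangular, so the orbit $(y_k,v_k)$ is stable by \eqref{eq:contract} with $N=4$. Lemma~\ref{lem:sym} gives $G$, a constant term and a trapping set. If the constant term is zero, perturb it slightly.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cycles}(2)]
Here we use period three. Put $\theta_1=t_*$ and $\theta_2=\Gamma(t_*)<0$, and let $\theta_0>1$ solve $\Gamma(\theta_0)=t_*$. Define
\[
\psi_1(t)=\psi_2(t)=t_+^r-\frac{\theta_0-\theta_2}{|\theta_2|^r}\,t_-^r .
\]
Then $\theta_0,\theta_1,\theta_2$ is a cycle of $t\mapsto t-\psi_1(t)$. It is stable, because the derivative vanishes at $\theta_1$. Let the first two coordinates evolve by this map, along the orbit $y_k=(\theta_k,\theta_{k+1})$.

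The sequence $\psi_1(\theta_k)=\theta_k-\theta_{k+1}$ is nonzero and has mean zero. The shift has no real eigenvector on the plane of $3$-periodic sequences of mean zero. So $\psi_1(\theta_k)$ and $\psi_1(\theta_{k+1})$ span that plane.

For each of the two remaining coordinates $i=3,4$, let $d_0,d_1,d_2$ be the corresponding diagonal entries of $D_0,D_1,D_2$. Choose $t_0,t_1>0$ with $rt_j^{r-1}=d_j$ for $j=0,1$, and put
\[
s=t_0^r+t_1^r,\qquad t_2=-\frac{rs}{d_2},\qquad \psi_i(t)=t_+^r-\frac{s}{|t_2|^r}\,t_-^r .
\]
Then $\psi_i'(t_j)=d_j$ for $j=0,1,2$, and $\sum_j\psi_i(t_j)=0$. This defines a power map $\psi$ on $\R^4$ and a $3$-periodic sequence $v_k\in\R^2$ with nonzero entries. Below, $\psi(y)$ and $\psi(v)$ denote the first and last two components of $\psi(y,v)$.

The sequence $v_{k+1}-v_k+A\psi(v_k)$ has mean zero, so it equals $C\psi(y_k)$ for some $C\in\R^{2\times2}$. Hence $(y_k,v_k)$ is an orbit of
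\[
(y,v)\mapsto\bigl(y-\psi(y),\ v-A\psi(v)+C\psi(y)\bigr).
\]
It is stable by \eqref{eq:contract} with $N=3$. Apply Lemma~\ref{lem:sym} with diagonal blocks $I_2$ and $A$, and with $b=0$.
\end{proof}

\end{document}
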